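# Magnetic Mixtures: What It Costs to Build Holomorphic Filters from Graph Fourier Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral filters on directed graphs are built either by applying a holomorphic function to a non-self-adjoint operator, or from the Fourier transform of a self-adjoint magnetic operator. We ask what it costs to assemble the first kind from the second, uniformly over all operators with numerical range in a given convex set. The least total size of the Fourier multipliers turns out to be exactly the worst-case norm of the holomorphic filter, so no cancellation is needed. The number of Fourier transforms, however, depends on the shape of the set. On a disc, $K+1$ transforms are known to suffice for order $K$. We show that a single flat side forces a cost of $\exp(cK^3/m^2)$ with $m$ transforms, and that the resulting threshold $K^{3/2}$ is attained, up to logarithms, on every rounded set. Finally, a nonlinear network with $L$ layers and $m$ symmetrically placed transforms can reproduce a filter of order $K$ if and only if $K\le L(m-1)$.

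## 1 Introduction

The characteristic operator $T$ of a directed graph usually has no orthonormal eigenbasis. MagNet (Zhang et al., 2021) responds by encoding edge directions in a complex phase. This gives a self-adjoint operator, and with it a graph Fourier transform. HoloNets (Koke & Cremers, 2024) keep $T$ and define filters $g(T)$ by the holomorphic functional calculus, using polynomial filter banks adapted to a domain in the complex plane. Koke and Cremers read their advantage over MagNet as evidence for leaving the Fourier transform behind.

This raises a quantitative question. **If a holomorphic filter is assembled from magnetic Fourier filters, how large must these be, and how many phases are needed?** Both parts matter, because an identity that relies on exponentially large terms cancelling cannot be used numerically.

Decompositions of this kind are known in special cases. Huang et al. (2025) recover counts of walks of length $K$ from about $K/2$ magnetic potentials and their conjugates. In quantum computing, An et al. (2023) write $e^{-T}$ as an average of Hamiltonian evolutions when the numerical range lies in the right half-plane. Wang et al. (2026) decompose general holomorphic functions on a disc into functions of Hermitian matrices. Closest to our first theorem is the work of Agler et al. (2025). For ellipses and scalar $g$, they identify the worst-case norm of $g(T)$ with the least norm of an extension of $g$ to the symmetrized bidisc. We know of no earlier determination of the optimal cost for general convex sets, or of its dependence on the number of phases.

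**Contributions:** We determine the optimal cost for every convex set and every multi-channel polynomial filter (Theorem 3.1). We then show that the disc is misleading as to the number of phases. On rounded sets with a flat side, bounded cost requires $K^{3/2}$ phases, and up to logarithms this many suffice (Theorems 3.3 and 3.4). Lastly, we find the exact trade-off between phases and depth for arbitrary widths and nonlinearities (Theorem 4.1). Proofs are in the appendices.

## 2 Magnetic signal processing on directed graphs

**Characteristic operators:** The **numerical range** of an operator $T$ on a finite-dimensional inner-product space is
$$\operatorname{Num}(T)=\{\langle T\psi,\psi\rangle:\|\psi\|=1\}.$$
Throughout, $U\subset\mathbb C$ is compact and convex with non-empty interior. We call $T$ **admissible** if $\operatorname{Num}(T)\subseteq U$. The size of $T$ is arbitrary, and complex entries are allowed.

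**Holomorphic filters:** A filter of order $K$ with $F$ channels is a polynomial $G(z)=\sum_{k=0}^K z^kG_k$ with $G_k\in\mathbb C^{F\times F}$ and $G_K\neq0$. It acts on feature matrices as $G(T)=\sum_kT^k\otimes G_k$. Write $\|G\|_U=\max_{z\in U}\|G(z)\|$. The **gain** of $G$ is
$$\Gamma_U(G)=\sup\{\|G(T)\|:T\text{ admissible}\}.$$
Crouzeix's inequality states that
$$\Gamma_U(G)\le 2\|G\|_U.\tag{1}$$
It was proved for $F=1$ by Jin (2026) and Lorist & Schwenninger (2026), and for all $F$ by OpenAI (2026). Using only Crouzeix & Palencia (2017) would replace $2$ by $1+\sqrt2$ in (1) and in the upper bounds derived from it.

**Magnetic operators:** For a **phase** $\theta\in[0,\pi)$ and $z=x+iy$, put
$$H_\theta=\tfrac12(e^{-i\theta}T+e^{i\theta}T^*),\qquad \ell_\theta(z)=x\cos\theta+y\sin\theta,\qquad I_\theta=\ell_\theta(U).$$
If $T$ is the adjacency matrix of an unweighted digraph without reciprocal edges, then $H_\theta$ is the Hermitian adjacency matrix of MagNet. For admissible $T$, the spectrum of $H_\theta$ lies in $I_\theta$. A function $f$ on this interval therefore defines a Fourier filter $f(H_\theta)$ of norm at most $\|f\|_{I_\theta}$.

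**Definition 2.1.** A **mixture** for $G$ consists of a finite set $\Theta$ of phases and continuous profiles $f_\theta:I_\theta\to\mathbb C^{F\times F}$ such that
$$G(T)=\sum_{\theta\in\Theta}f_\theta(H_\theta)\quad\text{for all admissible }T.\tag{2}$$
Its **cost** is $\sum_{\theta\in\Theta}\|f_\theta\|_{I_\theta}$.

The profiles may not depend on the graph. It is enough to test them on scalars (Appendix A):

**Lemma 2.2.** Identity (2) holds if and only if $G=\sum_{\theta\in\Theta} f_\theta\circ\ell_\theta$ on $U$. In that case $|\Theta|>K$, and each profile is a polynomial of degree at most $|\Theta|$.

## 3 Holomorphic filters as magnetic mixtures

### 3.1 The optimal cost

By the triangle inequality, no mixture costs less than the gain. This is the only obstruction:

**Theorem 3.1.** For every $U$ and every filter $G$, the infimum of the costs of all mixtures for $G$ equals $\Gamma_U(G)$. The gain is attained by a matrix of size at most $F(K+1)$.

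The proof (Appendix B) does not use (1). By Lemma 2.2, the theorem turns a maximization over non-normal matrices into a convex problem about functions of two real variables. Combining it with (1) gives a universal bound.

**Corollary 3.2.** Let $G$ be holomorphic near $U$ and let $\varepsilon>0$. Then (2) holds with countably many phases and cost at most $2\|G\|_U+\varepsilon$. No constant smaller than $2$ works for all $U$.

*Proof.* By Runge's theorem, $G$ is a series of polynomials that converges uniformly near $U$ and whose norms on $U$ sum to at most $\|G\|_U+\varepsilon/4$. Apply Theorem 3.1 and (1) to each term. For sharpness, take $G(z)=z$ and a single directed edge of weight $2$, whose numerical range is the unit disc. ∎

This covers resolvent filters whose pole lies outside $U$.

**Sampling phases:** Given a mixture of cost $M$, draw $\theta$ with probability $\pi_\theta=\|f_\theta\|_{I_\theta}/M$. The estimator $\pi_\theta^{-1}f_\theta(H_\theta)X$ has mean $G(T)X$ and norm at most $M\|X\|$. Averaging $r$ draws gives root-mean-square error at most $M\|X\|/\sqrt r$, whatever the order of the filter and the size of the graph.

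### 3.2 The number of phases

Exact representation is more delicate, and the proof of Theorem 3.1 gives no bound on $|\Theta|$. On the unit disc, the Chebyshev formula of Wang et al. (2026) yields cost at most $3\|G\|_U$ with the minimal number $K+1$ of phases (see the end of Appendix B). One might expect $O(K)$ phases to suffice in general. In fact they can force an exponential cost.

**Theorem 3.3.** Suppose that $\partial U$ contains a line segment. There is $c=c(U)>0$ such that for every $K$ there is a scalar filter $g$ of order $K$ all of whose mixtures with $m$ phases cost at least
$$\tfrac16\exp\!\big(cK^3/m^2\big)\,\|g\|_U.$$

Bounded cost thus needs at least a constant times $K^{3/2}$ phases, however they are placed. The filter $g$ oscillates along the flat side and grows beyond it. Only profiles whose level lines are almost parallel to that side can supply the growth, and these must have very high degree to oscillate fast enough (Appendix C).

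Call $U$ **rounded** if it is a union of closed discs of one fixed positive radius. For such sets the exponent $3/2$ is attained:

**Theorem 3.4.** For every $U$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every $K\ge2$ there is a set $\Theta$ of phases with
$$|\Theta|\le\begin{cases}CK^{3/2}\log^3K&\text{if $U$ is rounded},\\ CK^{3}\log^3K&\text{in general},\end{cases}$$
such that every filter $G$ of order at most $K$, with any number of channels, has a mixture with phases in $\Theta$ and cost at most $(2+\varepsilon)\|G\|_U$.

The proof is in Appendix D. The phases depend only on $U$, $K$ and $\varepsilon$, so they may be fixed before training.

**Example:** The stadium $U=[-1,1]+\{|z|\le r\}$ contains the numerical range of every self-adjoint contraction perturbed by a directed part of norm at most $r$. It is rounded and has flat sides, so both theorems apply.

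Here the lower bound already holds for graphs with non-negative weights. Take Cartesian products of an undirected edge of weight at most $1$ with a directed cycle of weight at most $r$. Their weight matrices are normal and admissible, and their eigenvalues are dense in $U$. By Lemma 2.2, an identity (2) valid on these digraphs is valid for all admissible $T$.

## 4 Magnetic networks

A **magnetic network** of depth $L$ with phases $\Theta$ has the update rule
$$X^{l}=\rho_l\Big(\sum_{\theta\in\Theta}f^l_\theta(H_\theta)X^{l-1}\Big),\qquad l=1,\dots,L.$$
The widths and the matrix-valued functions $f^l_\theta$ are arbitrary. Each $\rho_l$ is an arbitrary map, applied to the feature vector of every node, and may include a bias.

**Converting a HoloNet:** A polynomial HoloNet layer applies $G^{\rm fwd}(T)+G^{\rm bwd}(T^*)$ before its nonlinearity. The second term equals $\widetilde G(T)^*$ for $\widetilde G(z)=G^{\rm bwd}(\bar z)^*$. Taking adjoints in (2) changes neither phases nor cost. Theorem 3.4 therefore converts the HoloNet into a magnetic network with the same depth and widths, and the same outputs for all admissible $T$. Each layer costs at most $(2+\varepsilon)(\|G^{\rm fwd}\|_U+\|\widetilde G\|_U)$.

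**Trading phases for depth:** For real $T$ we have $H_{-\theta}=\overline{H_\theta}$, so a network that conjugates its features obtains the phase $-\theta$ for free. We therefore count phases in **symmetric** sets, meaning sets invariant under $\theta\mapsto-\theta$ modulo $\pi$.

**Theorem 4.1.** Let $\Theta$ be a symmetric set of $m$ phases and let $g$ be a scalar filter of order $K$. The following are equivalent.

1. Some magnetic network of depth $L$ with phases $\Theta$ computes $X\mapsto g(T)X$ for all non-negative weight matrices $T$ with $\|T\|\le1$.
2. $K\le L(m-1)$.

If (2.) fails, one digraph on $3(K+1)$ nodes defeats all such networks.

For $L=1$ this parallels the count of Huang et al. (2025). For larger $L$ it shows that width and nonlinearities give no advantage over factoring $g$ (Appendix E).

## 5 Conclusion

Filters holomorphic around the numerical range can be assembled from graph Fourier transforms with no loss in worst-case norm. What the holomorphic calculus saves is the number of transforms. Exact reproduction at bounded cost takes $K+1$ of them on a disc, and $K^{3/2}$ up to logarithms on rounded sets with a flat side. We have not determined the exponent in the presence of corners: for polygons, our bounds place it between $3/2$ and $3$.

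## References

- J. Agler, Z. Lykova, N. J. Young. Function theory in the bfd-norm on an elliptical region. *J. Math. Anal. Appl.*, 2025.
- J. Agler, N. J. Young. A model theory for Γ-contractions. *J. Operator Theory* 49, 2003.
- D. An, J.-P. Liu, L. Lin. Linear combination of Hamiltonian simulation for nonunitary dynamics with optimal state preparation cost. *Phys. Rev. Lett.* 131, 2023.
- M. Crouzeix, C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* 38, 2017.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
- S. Helgason. The Radon transform on Euclidean spaces, compact two-point homogeneous spaces and Grassmann manifolds. *Acta Math.* 113, 1965.
- Y. Huang, H. Wang, P. Li. What are good positional encodings for directed graphs? *ICLR*, 2025.
- S. Jin. The numerical range is a 2-spectral set. Preprints.org, 2026.
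- C. Koke, D. Cremers. HoloNets: Spectral convolutions do extend to directed graphs. *ICLR*, 2024.
- B. F. Logan, L. A. Shepp. Optimal reconstruction of a function from its projections. *Duke Math. J.* 42, 1975.
- E. Lorist, F. Schwenninger. A solution to Crouzeix's conjecture. arXiv:2608.03841, 2026.
- OpenAI. A direct proof of the complete Crouzeix inequality. Preprint, github.com/openai/math, 2026.
- Y. Wang, Y. Liang, H. Chen, J.-P. Liu. Optimal quantum eigenvalue transformation via linear combinations of Hermitian matrices. arXiv:2607.25812, 2026.
- J. Wermer. Quotient algebras of uniform algebras. *Symposium on Function Algebras and Rational Approximation*, University of Michigan, 1969.
- X. Zhang, Y. He, N. Brugnone, M. Perlmutter, M. Hirn. MagNet: A neural network for directed graphs. *NeurIPS*, 2021.

## A Preliminaries and proof of Lemma 2.2

**Polynomial growth:** If $f$ is a matrix polynomial of degree at most $n$, then for all $p\in\mathbb C$,
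$$\|f(p)\|\le\|f\|_{[-1,1]}\exp\Big(n\sqrt{2\operatorname{dist}(p,[-1,1])}\Big).\tag{3}$$
Indeed, Bernstein's inequality gives the factor $e^{n\tau}$, where $2\cosh\tau=|p-1|+|p+1|$. Moreover $1+\tau^2/2\le\cosh\tau\le1+\operatorname{dist}(p,[-1,1])$.

**Proof of Lemma 2.2:** Taking $1\times1$ matrices in (2) gives the scalar identity. Conversely, assume the scalar identity and let $m=|\Theta|$. We differentiate in the sense of distributions on the interior of $U$.

Differentiating once along each line $\ker\ell_\theta$ annihilates the sum and turns $G$ into a non-zero multiple of $G^{(m)}$. Hence $m>K$.

Now fix $\theta\in\Theta$. Differentiate along the other $m-1$ kernels, and twice in the direction $e^{i\theta}$. This gives $f_\theta^{(m+1)}=0$. So the profiles are polynomials of degree at most $m$, and the scalar identity holds on all of $\mathbb C$.

Finally, consider the linear map that sends $x^ay^b$ to the average of all products of $a$ factors $\operatorname{Re}T$ and $b$ factors $\operatorname{Im}T$ (Weyl ordering). It sends $(\alpha x+\beta y)^k$ to $(\alpha\operatorname{Re}T+\beta\operatorname{Im}T)^k$ for all complex $\alpha,\beta$. In particular $z^k\mapsto T^k$ and $\ell_\theta^k\mapsto H_\theta^k$, which gives (2). ∎

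## B Proof of Theorem 3.1

Consider the compact set
$$\mathcal X=\{(u,v):|u|=1,\ v=z+u\bar z\text{ for some }z\in U\}.$$
For $u=e^{2i\theta}$ we have $z+u\bar z=2e^{i\theta}\ell_\theta(z)$. So the fibre of $\mathcal X$ over $u$ is the segment $2e^{i\theta}I_\theta$. Also $v=u\bar v$ on $\mathcal X$.

Let $E$ be the infimum of $\|P\|_{\mathcal X}$ over all matrix polynomials $P(u,v)$ with $P(0,v)=G(v)$. Every mixture costs at least $\Gamma_U(G)$. It therefore suffices to produce mixtures of cost arbitrarily close to $E$, and an admissible $T$ of the stated size with $\|G(T)\|\ge E$.

Step 2 follows Cole's representation of quotients of uniform algebras (Wermer, 1969). The pencil $T+uT^*$ is familiar from the theory of the symmetrized bidisc (Agler & Young, 2003).

**Step 1: Extensions give mixtures.** The polynomial $u\mapsto P(u,T+uT^*)$ has constant term $G(T)$, and its degree is at most the total degree of $P$. Let $m$ exceed that total degree and put $\theta_j=\pi j/m$. Averaging over the $m$-th roots of unity gives
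$$G(T)=\frac1m\sum_{j=0}^{m-1}P\big(e^{2i\theta_j},\,2e^{i\theta_j}H_{\theta_j}\big).\tag{4}$$
This is a mixture of cost at most $\|P\|_{\mathcal X}$. In particular $E\ge\|G\|_U>0$.

**Step 2: An extremal operator.** The number $E$ is the distance in $C(\mathcal X;\mathbb C^{F\times F})$ from $G(v)$ to the polynomials divisible by $u$. By Hahn–Banach, some functional $\lambda$ of norm one annihilates those polynomials and satisfies $\lambda(G(v))=E$.

By the Riesz theorem and pointwise polar decomposition,
$$\lambda(\Phi)=\int\operatorname{tr}(\Phi\,\xi\eta^*)\,d\mu .$$
Here $\mu$ is a probability measure, and $\xi,\eta$ are matrix functions of Hilbert–Schmidt norm one almost everywhere. Regard their rows $\xi_b,\eta_a$ as elements of $L^2(\mu;\mathbb C^F)$. Then
$$\lambda(\Phi)=\sum_{a,b}\langle\Phi_{ab}\xi_b,\eta_a\rangle,\qquad\sum_b\|\xi_b\|^2=\sum_a\|\eta_a\|^2=1.$$

Let $\mathcal M$ be the closed span of the functions $u^jv^k\xi_b$ with $j,k\ge0$. Each $\eta_a$ is orthogonal to $u\mathcal M$. Let $\Pi$ be the orthogonal projection onto $\mathcal K=\mathcal M\ominus u\mathcal M$, and define $S$ on $\mathcal K$ by $S\psi=\Pi(v\psi)$.

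Multiplication by $v$ preserves both $\mathcal M$ and $u\mathcal M$, so $\Pi(v^k\xi_b)=S^k\Pi\xi_b$. Writing $\Pi\xi=(\Pi\xi_b)_b$, we obtain
$$E=\langle G(S)\Pi\xi,\eta\rangle\le\|G(S)\Pi\xi\|.\tag{5}$$

**Step 3: Its numerical range lies in $U$.** Let $\psi\in\mathcal K$ be a unit vector. Put $z=\langle S\psi,\psi\rangle$ and $d\omega=|\psi|^2d\mu$, so that $z=\int v\,d\omega$. Since $\psi\perp u\mathcal M$,
$$\int u^k\,d\omega=\int u^kv\,d\omega=0\qquad(k\ge1).$$
On $\mathcal X$ we have $u^{-k}v=\overline{u^{k-1}v}$. Hence $\int u^{-k}v\,d\omega$ equals $\bar z$ for $k=1$ and vanishes for $k\ge2$. For every trigonometric polynomial $q$, it follows that
$$\int q(u)\,d\omega=\int_{|u|=1}q(u)\,\frac{|du|}{2\pi},\qquad\int q(u)v\,d\omega=\int_{|u|=1}q(u)(z+u\bar z)\,\frac{|du|}{2\pi}.$$

Let $q$ run through the Fejér kernels centred at $e^{2i\theta}$. The measures $q\,d\omega$ are probability measures on $\mathcal X$. Any weak limit point is carried by the fibre over $e^{2i\theta}$, and gives $v$ the mean $2e^{i\theta}\ell_\theta(z)$. The fibre is convex, so $\ell_\theta(z)\in I_\theta$. This holds for all $\theta$, and $U$ is compact and convex, so $z\in U$.

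**Step 4: Compression.** Let $T$ be the compression of $S$ to the span of the vectors $S^k\Pi\xi_b$ with $k\le K$. It is admissible and has size at most $F(K+1)$. It satisfies $G(T)\Pi\xi=G(S)\Pi\xi$, so (5) gives $\|G(T)\|\ge E$. ∎

**The disc:** If $U$ is the unit disc, take $P=G(a)+G(b)-G(0)$, where $a+b=v$ and $ab=u$. This is a polynomial in $(u,v)$ of total degree $K$, and $|a|=|b|=1$ on $\mathcal X$. Then (4) with $m=K+1$ is a discrete form of the formula of Wang et al. (2026), of cost at most $3\|G\|_U$.

## C Proof of Theorem 3.3

By Lemma 2.2 we may work with the scalar identity and change coordinates by a similarity. So assume that
$$[-i,i]\cup[-r,0]\subseteq U\subseteq\{x\le0\}\cap\{|z|\le R\},\qquad 0<r\le1,\quad R\ge2.$$
Put $\tau=K/(8R)$, and let $g$ be the Taylor polynomial of $e^{\tau z}$ of degree $K$. For $|z|\le R$,
$$|g(z)-e^{\tau z}|\le\sum_{j>K}(e/8)^j\le1.$$
Thus $\|g\|_U\le2$.

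Consider a mixture for $g$ with $m$ phases and cost $M$. Then $M\ge|g(0)|=1$ and $m>K$. The profiles have degree at most $m$, and the scalar identity holds on all of $\mathbb C$. Put
$$k=\lfloor\tau/2\pi\rfloor,\qquad\delta=\frac{rk^2}{20m^2}\le1.$$
If $k=0$, then $K^3/m^2\le K$ is bounded in terms of $U$, and the claim follows from $M\ge\|g\|_U$ for small $c$. So let $k\ge1$. We evaluate the identity at the points $\delta+iy$ with $0\le y\le\frac12$.

Write each summand as a function of $y$ or of $x+sy$, and split the summands into two groups.

- The first group contains the functions of $y$ and those with $|s|\ge2\delta$. For these, the level line through $\delta+iy$ meets $[-i,i]\subseteq U$. Together they contribute at most $M$ in modulus.
- The remaining summands add up to a polynomial $h(y)=\sum_s f_s(\delta+sy)$. For complex $|y|\le2$ we have $|\delta+sy|\le5\delta$. The range of $x+sy$ on $U$ contains $[-r,0]$, so (3) gives $|h(y)|\le M\exp(m\sqrt{20\delta/r})=Me^k$.

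Now apply the normalized finite difference
$$\Delta\phi=2^{-k}\sum_{j=0}^k(-1)^j\binom kj\phi(j\pi/\tau).$$
Its nodes lie in $[0,\frac12]$, and $|\Delta\phi|\le\|\phi\|_{[0,1/2]}$. It sends the function $y\mapsto e^{\tau(\delta+iy)}$ to $e^{\tau\delta}$. By Cauchy's estimate,
$$|\Delta h|\le2^{-k}(\pi/\tau)^k\|h^{(k)}\|_{[0,1/2]}\le2^{-k}(\pi k/\tau)^kMe^k\le(e/4)^kM\le M.$$
Hence $e^{\tau\delta}\le1+2M\le3M$. Since $\tau\delta\ge cK^3/m^2$ and $\|g\|_U\le2$, the theorem follows. ∎

## D Proof of Theorem 3.4

We argue by duality. Let $\mathcal P_n$ be the space of $\mathbb C^{F\times F}$-valued polynomials in $(x,y)$ of degree at most $n$. For a linear functional $\lambda$ on $\mathcal P_n$, put
$$N_\theta(\lambda)=\max\{|\lambda(f\circ\ell_\theta)|:\deg f\le n,\ \|f\|_{I_\theta}\le1\}.$$
This is continuous and $\pi$-periodic in $\theta$. Section D.1 shows that few phases control all the $N_\theta$. Section D.2 shows that the $N_\theta$ control $\lambda(G)$. In both, $c$ and $C$ denote positive absolute constants.

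### D.1 Choosing the phases

As in Dudley's (1974) approximation of convex sets by polytopes, the directions are adapted to the curvature of $U$.

**Lemma D.1.** For $n\ge1$ and $0<\varepsilon\le\frac12$ there is a set $\Theta$ of at most $C(n/\varepsilon)\log^2(n/\varepsilon)$ phases, independent of $F$, such that for all $\lambda$,
$$\max_\theta N_\theta(\lambda)\le(1+\varepsilon)\max_{\theta\in\Theta}N_\theta(\lambda).$$

*Proof.* The statement is invariant under real affine maps. By John's theorem we may assume $\{|z|\le\frac12\}\subseteq U\subseteq\{|z|\le1\}$. Every $\ell_\theta$ is proportional to $x+ty$ or to $y+tx$ with $|t|\le1$. We treat the first family; the second is symmetric.

Let $w(t)$ be the length of the range of $x+ty$ on $U$. This function is convex and $2$-Lipschitz on $\mathbb R$, and $1\le w\le3$ on $[-1,1]$. Let $\nu$ be the measure $w''$ plus Lebesgue measure on $[-2,2]$. Its mass is at most $8$.

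*Construction.* For a closed interval $J$ with concentric dilates $2^kJ$, put
$$q(J)=\sum_{k\ge0}\sqrt{2^{-k}|J|\,\nu(2^kJ)}.$$
Let $\eta=c\varepsilon/n$ with $c$ small. Starting from $[-1,1]$, bisect every interval with $q(J)>\eta$. We select the slopes $t$ that are endpoints of the final intervals.

*Counting.* A point lies in at most $\min(2^k+1,2^j)$ of the dilates $2^kJ$ of the dyadic intervals of generation $j$. By Cauchy–Schwarz, the sum of $q(J)$ over this generation is at most
$$C\sum_{k\ge0}\min\big(1,2^{(j-k)/2}\big)\le C(j+1).$$
So at most $C(j+1)/\eta$ intervals of generation $j$ are bisected. Since $q(J)\le C|J|^{1/2}$, the process stops after $O(\log(1/\eta))$ generations. This gives the stated count.

*Tilting an extremal polynomial.* Normalize $\max_\theta N_\theta(\lambda)=1$, and suppose the maximum is attained at the slope $t_0\in[-1,1]$. Let $a,b\in U$ minimize and maximize $x+t_0y$. Let $p_0$ be the affine function of $x+t_0y$ with $p_0(a)=-1$ and $p_0(b)=1$. Choose $f$ of degree at most $n$ with $\|f\|_{[-1,1]}\le1$ and $\lambda(f\circ p_0)=1$.

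The number $\beta=\operatorname{Im}(b-a)\in[-2,2]$ is a subgradient of $w$ at $t_0$. The affine function
$$p_1=y-\tfrac12\operatorname{Im}(a+b)-\tfrac12\beta p_0$$
vanishes at $a$ and $b$, and $|p_1|\le3$ on $U$. We claim that for all real $s$,
$$|p_0+sp_1|\le1+\omega(|s|)\ \text{ on }U,\qquad\text{where }\ \omega(r)=9r\,\nu([t_0-3r,t_0+3r]).\tag{6}$$
For $|s|>\frac12$ this follows from $|p_1|\le3$ and the Lebesgue part of $\nu$.

For $|s|\le\frac12$, we have $p_0+sp_1=\gamma\,(x+t(s)y)+\text{const}$, where
$$\gamma=\frac{2-s\beta}{w(t_0)}\in(0,3],\qquad t(s)-t_0=\frac{s\,w(t_0)}{2-s\beta},\qquad\frac{|s|}3\le|t(s)-t_0|\le3|s|.$$
The range of $p_0+sp_1$ on $U$ contains $[-1,1]$. Its length exceeds $2$ by
$$\gamma\,\big[w(t(s))-w(t_0)-\beta(t(s)-t_0)\big],$$
which is at most $\omega(|s|)$ by convexity. This proves (6).

*Reaching a selected slope.* The scalar polynomial $P(s)=\lambda\big(f\circ(p_0+sp_1)\big)$ has $P(0)=1$. By (3), (6) and the normalization of $\lambda$,
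$$\log|P(s)|\le n\sqrt{2\omega(|s|)}\qquad(s\in\mathbb R).$$
Let $J$ be a final interval containing $t_0$, and put $\sigma=6|J|$. Then $\sigma\le1$, because $|J|\le q(J)\le\eta$.

In each half-plane, $\log|P|$ is bounded by the Poisson integral of its boundary values. Seen from a point $|\zeta|\le\sigma$, the set $\{|s|>2^k\sigma\}$ has harmonic measure at most $C2^{-k}$. Therefore
$$\log|P(\zeta)|\le Cn\sum_{k\ge0}2^{-k}\sqrt{\omega(2^k\sigma)}\le Cn\,q(J)\le Cn\eta\qquad(|\zeta|\le\sigma).$$
Harnack's inequality for $e^{Cn\eta}-\operatorname{Re}P$ now gives $\operatorname{Re}P(s)\ge3-2e^{Cn\eta}$ for $|s|\le\sigma/2$.

For one such real $s$, the slope $t(s)$ is an endpoint of $J$. On the range of $p_0+sp_1$ we have $\|f\|\le e^{Cn\eta}$, again by (3) and (6). So the corresponding selected phase satisfies
$$N_\theta(\lambda)\ge(3-2e^{Cn\eta})\,e^{-Cn\eta}\ge(1+\varepsilon)^{-1},$$
provided the constant in $\eta$ is small enough. ∎

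### D.2 A quantitative support theorem

Helgason's (1965) support theorem locates a function from the supports of its projections. We need a version in which only finitely many moments are known. Write $U_\delta=\{z:\operatorname{dist}(z,U)\le\delta\}$.

**Lemma D.2.** Let $0\in U\subseteq\{|z|\le1\}$ and $0<\delta\le\frac12$. There is an integer $n$, depending only on $\delta$, with
$$\delta^{-1}\le n\le C\delta^{-3/2}\log(1/\delta)$$
and the following property. Let $G$ be a filter of order at most $n$ with $\|G(z)\|\le e^{d/\delta}$ whenever $d=\operatorname{dist}(z,U)\ge\delta$. If $\lambda$ is a functional on $\mathcal P_n$ with $N_\theta(\lambda)\le1$ for all $\theta$, then
$$|\lambda(G)|\le\Gamma_{U_\delta}(G)+\delta.$$

*Proof.* For large absolute constants $C_1,C_2$, chosen in this order, put
$$h=C_2\log(1/\delta),\qquad s^2=\frac{\delta^2}{8h},\qquad n=\lceil C_1h\,\delta^{-3/2}\rceil,\qquad A=(n+1)^3.$$
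Let $\kappa$ be the centred Gaussian density on $\mathbb R$ or $\mathbb R^2$ with variance $s^2$ per coordinate. Matrix-valued measures act by $\Phi\mapsto\int\operatorname{tr}(\Phi\,d\mu)$. Their sizes are taken in the trace norm, and "mass" means total variation.

*Step 1: On every ellipse $\mathcal E\supseteq U$, the functional $\lambda$ is represented by a measure $\mu_{\mathcal E}$ of mass at most $A$.*

By affine invariance, let $\mathcal E$ be the unit disc. Let $Q_k$ be the Chebyshev polynomials of the second kind. The functions
$$Q_{kj}=Q_k\circ\ell_{j\pi/(k+1)},\qquad0\le j\le k\le n,$$
form an orthonormal basis of the scalar polynomials of degree at most $n$ for normalized area measure (Logan & Shepp, 1975).

Define matrices $\Lambda_{kj}$ by $\lambda(Q_{kj}B)=\operatorname{tr}(B\Lambda_{kj})$ for all $B\in\mathbb C^{F\times F}$. Since $|Q_k|\le k+1$ on $[-1,1]$, they have trace norm at most $k+1$. The density $\sum\Lambda_{kj}Q_{kj}$ then represents $\lambda$ and has mass at most $A$.

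*Step 2: Comparing measures.*

Suppose two measures of mass at most $A$, on a centred ball of radius $a$ in $\mathbb R$ or $\mathbb R^2$, have the same moments up to order $n$. By Taylor's formula, their difference $\mu$ satisfies
$$\|\hat\mu(\xi)\|\le2A\min\{1,(ea|\xi|/n)^n\}.$$
Splitting the Fourier inversion integral at $|\xi|=n/(e^2a)$ gives
$$\|\kappa*\mu\|_\infty\le CAs^{-2}\big(e^{-n}+e^{-cs^2n^2/a^2}\big).\tag{7}$$

*Step 3: Decay outside $U$.*

Let $\mu_0$ be the measure of Step 1 for the unit disc, and put $D=\kappa*\mu_0$. We claim that
$$\|D(z)\|\le CAs^{-2}e^{-hd/\delta}\qquad\text{for }d=\operatorname{dist}(z,U)\ge\delta.\tag{8}$$
A measure of mass at most $A$, supported at distance at least $d/2$ from $z$, has Gaussian convolution at $z$ of size at most
$$As^{-2}e^{-d^2/(8s^2)}\le As^{-2}e^{-hd/\delta}.$$
For $d\ge2$ this applies to $\mu_0$ itself.

For $d\le2$, choose Euclidean coordinates in which $z=(d,0)$ and the nearest point of $U$ is the origin. Then $U\subseteq[-2,0]\times[-2,2]$. Let $\mathcal E$ be the ellipse with centre $(-1,0)$, horizontal semi-axis $1+d/2$ and vertical semi-axis $4/\sqrt d$.

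This ellipse contains the rectangle, since $(1+d/2)^{-2}+d/4\le1$. It stays at distance $d/2$ from $z$, so $\kappa*\mu_{\mathcal E}(z)$ obeys the required bound. In the original coordinates, $\mathcal E$ lies in the centred ball of radius $a=8/\sqrt d$. Apply (7) to $\mu_0-\mu_{\mathcal E}$. For large $C_1$, both $n$ and $cs^2n^2/a^2$ are at least $hd/\delta$. This proves (8).

*Step 4: Projections.*

By Hahn–Banach, the functional $f\mapsto\lambda(f\circ\ell_\theta)$ on polynomials of degree at most $n$ is represented by a measure on $I_\theta$ of mass at most $1$. This measure has the same moments up to order $n$ as the image of $\mu_0$ under $\ell_\theta$. Taking images commutes with Gaussian smoothing. So by (7) with $a=1$, the image of $D\,dx\,dy$ under $\ell_\theta$ has mass at most $1+CAs^{-2}e^{-h}$ on $[-2,2]$.

*Step 5: Pairing with a mixture.*

Theorem 3.1, applied to $U_\delta$, gives a mixture of cost $M\le\Gamma_{U_\delta}(G)+\delta/2$. By (1) and the maximum principle, $M\le C$. Extend its profiles by zero outside $\ell_\theta(U_\delta)\subseteq[-2,2]$, and put $\varphi=\sum f_\theta\circ\ell_\theta$. Then $\varphi=G$ on $U_\delta$, and $\|\varphi\|\le M$ everywhere.

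The mean value property gives $\kappa*G=G$. Hence
$$\lambda(G)=\int\operatorname{tr}(GD)=\int\operatorname{tr}(\varphi D)+\int_{\mathbb C\setminus U_\delta}\operatorname{tr}\big((G-\varphi)D\big).$$
By Step 4, the first term is at most $M(1+CAs^{-2}e^{-h})$ in modulus. By (8), the second is at most
$$CAs^{-2}\int_{d\ge\delta}e^{-(h-1)d/\delta}\,dx\,dy\le CAs^{-2}e^{-h}.$$
Finally $As^{-2}\le Ch^4\delta^{-7}$. For large $C_2$, the two error terms therefore sum to at most $\delta/2$. ∎

### D.3 Completing the proof

By Lemma 2.2 it suffices to construct the scalar identity. After a similarity we may assume $0\in U\subseteq\{|z|\le1\}$. Let $\varepsilon\le\frac12$.

There is $b=b(U)\ge1$ such that all filters of order at most $K$ satisfy
$$\|G\|_{U_d}\le e^{bKd^\alpha}\|G\|_U\qquad(d>0),$$
with $\alpha=\frac12$ in general and $\alpha=1$ for rounded $U$. For the general case, apply (3) along segments: every point of $U$ lies on a segment in $U$ of length at least $\frac12\operatorname{diam}U$. For the rounded case, enlarging a disc of radius $r$ by $d$ increases the maximum of $\|G\|$ by a factor of at most $(1+d/r)^K$.

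Choose $\delta$ with $bK\delta^\alpha=\varepsilon$. Take $n\ge\delta^{-1}\ge K$ from Lemma D.2, and then $\Theta$ from Lemma D.1. This gives
$$|\Theta|=O\big(K^{3/(2\alpha)}\log^3K\big).$$
If $\|G\|_U=1$, then $\|G\|_{U_d}\le e^{d/\delta}$ for $d\ge\delta$, and $\Gamma_{U_\delta}(G)\le2e^\varepsilon$ by (1).

By Lemma D.1, a functional with $N_\theta=0$ for all $\theta\in\Theta$ has $N_\theta=0$ for all $\theta$, and so vanishes. Thus the functions $f\circ\ell_\theta$ with $\theta\in\Theta$ and $\deg f\le n$ span $\mathcal P_n$. The least cost of a decomposition into such functions is a norm on $\mathcal P_n$, whose dual norm is $\max_{\theta\in\Theta}N_\theta$.

By Lemmas D.1 and D.2, this norm of $G$ is at most $(1+\varepsilon)(2e^\varepsilon+\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

## E Proof of Theorem 4.1

**Sufficiency:** If $p$ has degree at most $m-1$, so does $u\mapsto p(T+uT^*)$. Lagrange interpolation at the points $e^{2i\theta}$, $\theta\in\Theta$, writes its value $p(T)$ at $u=0$ as a fixed linear combination of the filters $p(2e^{i\theta}H_\theta)$. If $K\le L(m-1)$, factor $g$ into $L$ such polynomials and use one linear layer for each.

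**Necessity:** List $\Theta$ as $\theta_1,\dots,\theta_m$ and continue the list periodically. Take the nodes $(k,a)$ with **level** $0\le k\le K$ and $a\in\mathbb Z_3$. Put $\chi=(1,e^{2\pi i/3},e^{4\pi i/3})^\top$.

Every complex number is a non-negative combination of the cube roots of unity. So there are non-negative $3\times3$ circulant matrices $C_k$ with $C_k\chi=-e^{2i\theta_k}\chi$. Let the only non-zero blocks of $T$ be
$$T_{k,k-1}=t\cdot Id,\qquad T_{k-1,k}=t\,C_k\qquad(1\le k\le K),$$
where $t>0$ is small enough that $\|T\|\le1$.

On each level, decompose signals along $\mathbf 1$, $\chi$ and $\bar\chi$. Every $H_\theta$ preserves these three sectors and is Hermitian and tridiagonal on each. The entry linking levels $k-1$ and $k$ vanishes in the $\chi$-sector if $\theta=\theta_k$. It vanishes in the $\bar\chi$-sector if $\theta\equiv-\theta_k$ modulo $\pi$.

Let $\theta\in\Theta$. Since $\Theta$ is symmetric, every $m$-th link vanishes in each of these two sectors. There $H_\theta$ is block diagonal, with blocks of at most $m$ consecutive levels. The same holds for every function of $H_\theta$.

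Call a feature matrix *flat above $k$* if, on each level greater than $k$, all three nodes carry the same feature vector. Equivalently, its $\chi$- and $\bar\chi$-components vanish on those levels. By the block structure, the linear part of a layer turns flatness above $k$ into flatness above $k+m-1$. Any map applied node by node preserves flatness.

Let $X$ be the indicator of the node $(0,0)$. It is flat above $0$, so the output of the network is flat above $L(m-1)$. On level $K$, however, only the leading coefficient $g_K$ contributes to $g(T)X$. There it equals $g_Kt^K(1,0,0)^\top$, which is not constant. Hence $K\le L(m-1)$. ∎
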